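# A Short Proof of Asymptotic Normality for Doubly Robust Estimation of Causal Excursion Effects with Missing Longitudinal Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes in micro-randomized trials are frequently unobserved. Yu and Qian (2024) introduced a doubly robust estimator of the causal excursion effect for this setting, with one limit theorem for parametric nuisance models and another for nonparametric ones. We give a single short argument that covers both theorems, both link functions, and the sandwich variance estimators. Empirical process theory is needed only with the causal parameter fixed at its true value. The remaining sample averages are handled by an elementary law of large numbers applied to the fitted values. We also show that two definitions must be corrected for delayed effects under a regime different from that of the trial.

*Keywords:* Causal excursion effect; Double robustness; Estimating equations; Sandwich variance.

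## 1 Introduction

A micro-randomized trial (MRT) evaluates a mobile health intervention by randomizing each participant at many decision points (Klasnja et al., 2015). The usual target is the causal excursion effect (CEE), which compares treating with not treating at one decision point (Boruvka et al., 2018; Qian et al., 2021). Yu and Qian (2024), henceforth YQ, estimate it when outcomes are missing at random. Their main result, stated as two theorems, is that the estimator is consistent and asymptotically normal, with a consistent sandwich variance estimator.

Such results are customarily derived from general theorems on Z-estimators with estimated nuisance functions. Examples are Theorem 5.31 of van der Vaart (1998) and the theorems of Cheng et al. (2026), who list YQ among their applications. The customary route controls an empirical process indexed jointly by the causal and nuisance parameters. For the variance estimator, it adds uniform laws of large numbers for the derivative and the outer product of the estimating function.

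We give a direct proof that needs none of these steps. The nuisance functions enter each participant's estimating function only through finitely many fitted values. Once those values converge on average over the sample, a short lemma gives the limit of the sample average of any dominated continuous function of them. This lemma handles consistency, the linearization, and both factors of the sandwich. One bias identity serves both links, and the two theorems are proved together. Beyond classical probability, we cite only two textbook properties of Donsker classes.

The ingredients have well-known sources. Augmented weighting is due to Robins et al. (1994), and the product form of its bias is standard (Chernozhukov et al., 2018). Our pseudo-outcomes follow the forms used for the identity link by Shi and Dempsey (2025), who also consider missing outcomes, and for the log link by Liu et al. (2024). That estimating the numerator probability has no first-order effect is an instance of the global robustness of Cheng et al. (2026). Our law of large numbers is a variant of Lemma 4.3 of Newey and McFadden (1994), proved by classical Lipschitz (Pasch–Hausdorff) regularization. Our contribution is the reduction of the whole result to these pieces, together with the corrections. We have not seen the supplement of YQ, so our comparison is with the general route described above.

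Section 2 fixes notation, Section 3 recalls the estimator, Section 4 states the theorems, and Section 5 is a brief discussion. All proofs are in the Supplementary Material that follows.

## 2 Preliminaries

### 2.1 Notation

We observe $n$ independent copies of a trajectory $O$. At decision point $t$, the history $H_t=(X_1,A_1,\dots,A_{t-1},X_t)$ includes an availability indicator $I_t$ and effect modifiers $S_t$. The treatment $A_t\in\{0,1\}$ is drawn with known probabilities $p_t(a\mid H_t)$, and $A_t=0$ when $I_t=0$. Write $p_t=p_t(1\mid H_t)$.

For $t\in[T]=\{1,\dots,T\}$, the outcome $Y_t$ is measured over a window of fixed length $\Delta\ge1$. It is observed when $R_t=1$ and missing when $R_t=0$.

We write $\mathbb P_n$ for the sample average and $\mathbb E$ for integration over $O$ with any fitted functions held fixed. The Euclidean norm is $|\cdot|$, the $L_2$ norm is $\|\cdot\|$, and $x^{\otimes2}=xx^\top$.

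### 2.2 Potential Outcomes and Causal Excursion Effect

Let $\pi_u(a\mid H_u)$ be a regime that never treats when $I_u=0$. Let $Y_t^a$ be the outcome obtained by following the trial before $t$, assigning $a$ at $t$, and following $\pi$ at $t+1,\dots,t+\Delta-1$. With $g$ the identity or the logarithm, the CEE model is

$$
g\{\mathbb E(Y_t^1\mid S_t,I_t=1)\}-g\{\mathbb E(Y_t^0\mid S_t,I_t=1)\}=f_t^\top\beta^\star,\qquad t\in[T], \tag{2.1}
$$

where $f_t=f_t(S_t)\in\mathbb R^d$ is a known feature vector.

**Assumption 1.** At every decision point $u$:

1. (Consistency) The realized variables equal their potential versions under the realized treatments.
2. (Positivity) $c<p_u<1-c$ when $I_u=1$, for a constant $c>0$.
3. (Sequential ignorability) For each treatment sequence, the potential covariates and outcomes arising after $u$ are independent of $A_u$ given $H_u$.

Define the bounded likelihood ratio

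$$
L_t=\prod_{u=t+1}^{t+\Delta-1}\frac{\pi_u(A_u\mid H_u)}{p_u(A_u\mid H_u)},
$$

which YQ denote by $W_{t,\Delta}$. Section A shows that, on $\{I_t=1\}$,

$$
\mathbb E(L_tY_t\mid H_t,A_t=a)=\mathbb E(Y_t^a\mid H_t),\qquad \mathbb E(L_t\mid H_t,A_t=a)=1. \tag{2.2}
$$

## 3 The Doubly Robust Estimator under Missing at Random

The true missingness model and outcome regression are

$$
e_t^\star(H_t,A_t)=\Pr(R_t=1\mid H_t,A_t),\qquad \mu_t^\star(H_t,A_t)=\mathbb E(L_tY_t\mid H_t,A_t).
$$

**Assumption 2 (Missing at random).** For each $t$, $e_t^\star>c$ and $(L_t,Y_t)\perp R_t\mid H_t,A_t$.

Let $\delta=(e_t,\mu_t,\tilde p_t)_{t\in[T]}$ consist of working versions of these functions and numerator probabilities $\tilde p_t=\tilde p_t(S_t)\in(0,1)$. Put $\mu_{at}=\mu_t(H_t,a)$ and

$$
W_t=\Big(\frac{\tilde p_t}{p_t}\Big)^{A_t}\Big(\frac{1-\tilde p_t}{1-p_t}\Big)^{1-A_t}.
$$

The estimating function of YQ is

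$$
\tilde U(\beta,\delta)=\sum_{t=1}^T\tilde U_t,\qquad \tilde U_t=I_tW_tL_t\,\rho_t\,(A_t-\tilde p_t)f_t,
$$

where, with $e_t$ and $\mu_t$ evaluated at $(H_t,A_t)$,

$$
\rho_t=\begin{cases}
\dfrac{R_t}{e_t}(Y_t-\mu_t)+(A_t+p_t-1)(\mu_{1t}-\mu_{0t}-f_t^\top\beta)&\text{(identity)},\\[2ex]
\dfrac{R_t}{e_t}\exp(-A_tf_t^\top\beta)(Y_t-\mu_t)+(A_t+p_t-1)\{\exp(-f_t^\top\beta)\mu_{1t}-\mu_{0t}\}&\text{(log)}.
\end{cases}
$$

**Algorithm 1 (Yu and Qian, 2024).**

- *Stage 1.* Compute nuisance estimates $\hat\delta=(\hat e,\hat\mu,\hat{\tilde p})$.
- *Stage 2.* Take a root $\hat\beta$ of $\mathbb P_n\tilde U(\beta,\hat\delta)=0$ in the parameter space $\Theta$.

**Remark 3.1.** YQ omit $L_t$ from the definition of $\mu_t^\star$ and from Assumption 2. If $\Delta=1$ or $\pi=p$, then $L_t=1$ and our formulation coincides with theirs. Otherwise, either omission makes the theorems false in general (Examples 1 and 2 in Section C). The estimating function is unchanged.

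## 4 Asymptotic Theory

Let $\mathcal T$ be a product of function classes, one for each component of $\delta$, in which $\hat\delta$ takes its values. Assumptions 1–6 are numbered as in YQ.

**Assumption 3 (Nuisance limit).** Each component of $\hat\delta$ converges in $L_2$, in probability, to the corresponding component of some $\delta'=(e',\mu',\tilde p')\in\mathcal T$.

**Assumption 4 (Unique zero).** The function $M(\beta)=\mathbb E\tilde U(\beta,\delta')$ has exactly one zero in $\Theta$.

**Assumption 5 (One correct model).** For each $t$, $e_t'=e_t^\star$ or $\mu_t'=\mu_t^\star$.

**Assumption 6 (Regularity).**

1. $\Theta$ is compact and contains $\beta^\star$.
2. $Y_t$, $f_t$, and the functions $\mu_t$ in $\mathcal T$ are bounded by a common constant.
3. $\mathbb E\,\partial_\beta\tilde U(\beta^\star,\delta')$ is invertible.
4. As $\delta$ ranges over $\mathcal T$, each of $e_t,\mu_{0t},\mu_{1t},\tilde p_t$ ranges over a Donsker class.
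5. The functions $e_t$ in $\mathcal T$ take values in $[\epsilon,1]$, for some $\epsilon>0$.

In the parametric case, $(e,\mu)$ is indexed by $\gamma=(\gamma_e,\gamma_\mu)$. The estimate $\hat\gamma$ solves $\mathbb P_nU_\gamma(\gamma)=0$, where $U_\gamma$ stacks $U_e(\gamma_e)$ and $U_\mu(\gamma_\mu)$.

**Assumption 7 (Regular parametric fit; Theorem 1 only).** We have $\hat\gamma\to_p\gamma'$, where $\gamma'$ indexes $(e',\mu')$, and $\mathbb E\,\partial_\gamma U_\gamma(\gamma')$ is invertible. On a closed ball around $\gamma'$:

1. The working models belong to their classes in $\mathcal T$.
2. The functions $e_t,\mu_{0t},\mu_{1t},U_\gamma$ are continuously differentiable in $\gamma$.
3. Their derivatives and $|U_\gamma|^2$ are dominated by an integrable function of $O$.

**Theorem 1 (Parametric nuisance models).** *Let (2.1) and Assumptions 1–7 hold. Put $\theta=(\beta,\gamma)$ and $\theta'=(\beta^\star,\gamma')$, and let $\Phi(\theta,\tilde p)$ stack $\tilde U$ and $U_\gamma$. Then $\hat\beta\to_p\beta^\star$ and $\sqrt n(\hat\beta-\beta^\star)\to_d N(0,V_1)$, where $V_1$ is the upper left $d\times d$ block of*

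$$
\{\mathbb E\,\partial_\theta\Phi(\theta',\tilde p')\}^{-1}\;\mathbb E\{\Phi(\theta',\tilde p')^{\otimes2}\}\;\{\mathbb E\,\partial_\theta\Phi(\theta',\tilde p')\}^{-\top}.
$$

*Replacing $(\mathbb E,\theta',\tilde p')$ by $(\mathbb P_n,\hat\theta,\hat{\tilde p})$ gives a consistent estimator of $V_1$.*

**Theorem 2 (Nonparametric nuisance models).** *Let (2.1) and Assumptions 1–6 hold, and suppose that*

$$
\sum_{t=1}^T\|\hat e_t-e_t^\star\|\,\|\hat\mu_t-\mu_t^\star\|=o_p(n^{-1/2}). \tag{4.1}
$$

*Then $\hat\beta\to_p\beta^\star$ and $\sqrt n(\hat\beta-\beta^\star)\to_dN(0,V_2)$, where*

$$
V_2=\{\mathbb E\,\partial_\beta\tilde U(\beta^\star,\delta')\}^{-1}\;\mathbb E\{\tilde U(\beta^\star,\delta')^{\otimes2}\}\;\{\mathbb E\,\partial_\beta\tilde U(\beta^\star,\delta')\}^{-\top}.
$$

*Replacing $(\mathbb E,\beta^\star,\delta')$ by $(\mathbb P_n,\hat\beta,\hat\delta)$ gives a consistent estimator of $V_2$.*

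**Remark 4.1.** The rate condition $\|\hat e-e^\star\|\|\hat\mu-\mu^\star\|=o_p(n^{-1/2})$ of YQ implies (4.1). We have also written out two conventions that their statements leave implicit. One is regularity of the parametric fit (Assumption 7). The other is that boundedness of the data extends to $f_t$ and $\mu_t$, as in Assumption 2 of Shi and Dempsey (2025) and Theorem 3.5(d) of Cheng et al. (2026), respectively. Neither convention can simply be dropped (Examples 3 and 4).

## 5 Discussion

The two theorems differ only in which nuisance parameters are solved for jointly with $\beta$. Theorem 1 plugs in only $\tilde p$, which causes no bias. Theorem 2 plugs in all of $\delta$, and (4.1) makes the bias negligible.

The Donsker condition is used only to obtain (B.3) below. Under cross-fitting with a fixed number of equal folds, (B.3) holds on each fold by Chebyshev's inequality, conditionally on the training data. The same argument therefore gives the cross-fitted version of Theorem 2 that YQ suggest.

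For delayed effects, Assumption 2 is restrictive, because treatments inside the outcome window may affect whether the outcome is recorded. Allowing this would call for a missingness model that conditions on the later history.

## Supplementary Material

Sections A and B contain the complete proof. Section C is not used in it.

### A Identification

We prove (2.2) by the usual weighting argument (Robins, 1986; Boruvka et al., 2018). Fix $\bar a=(a_1,\dots,a_{t+\Delta-1})$ with $a_t=a$, and work on $\{\bar A_{t-1}=\bar a_{t-1},I_t=1\}$. With $0/0=0$, put

$$
G=Y_t(\bar a)\prod_{u=t+1}^{t+\Delta-1}\pi_u\{a_u\mid H_u(\bar a_{u-1})\},\qquad J_u=\frac{1(A_u=a_u)}{p_u(a_u\mid H_u)}.
$$

By the definition of the excursion, $\mathbb E(Y_t^a\mid H_t)$ is the sum of $\mathbb E(G\mid H_t)$ over $a_{t+1},\dots,a_{t+\Delta-1}$.

Let $t\le u<t+\Delta$. On $\{\bar A_{u-1}=\bar a_{u-1}\}$, the variable $G$ is a function of $H_u$ and of potential variables arising after $u$. Ignorability gives $\mathbb E(J_uG\mid H_u)=\mathbb E(G\mid H_u)$ on this event. This remains true when $p_u(a_u\mid H_u)=0$, since then $\pi_u(a_u\mid H_u)=0$ and $G=0$.

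Inserting $J_t,J_{t+1},\dots$ in turn gives $\mathbb E(G\mid H_t)=\mathbb E(J_t\cdots J_{t+\Delta-1}G\mid H_t)$. By consistency, these terms sum to $\mathbb E(J_tL_tY_t\mid H_t)=\mathbb E(L_tY_t\mid H_t,A_t=a)$. This is the first identity in (2.2), and replacing $Y_t$ by $1$ gives the second. ∎

### B Proof of Theorems 1 and 2

#### B.1 The Bias

**Lemma 1.** *There is a constant $C$ such that, for all $\delta\in\mathcal T$,*

$$
|\mathbb E\tilde U(\beta^\star,\delta)|\le C\sum_{t=1}^T\|e_t-e_t^\star\|\,\|\mu_t-\mu_t^\star\|.
$$

*Proof.* Fix $t$, drop it from the notation, and work on $\{I=1\}$. A subscript $a$ on $e$ or $\mu$ denotes evaluation at $(H,a)$. Define the pseudo-outcomes

$$
Z_a=L\Big\{\mu_a+\frac{1(A=a)\,R}{p(a\mid H)\,e_a}(Y-\mu_a)\Big\},\qquad a=0,1.
$$

Checking $A=0$ and $A=1$ shows that $W(A-\tilde p)=\tilde p(1-\tilde p)/(A+p-1)$. Hence

$$
\tilde U_t=I\,\tilde p(1-\tilde p)\,f\times\begin{cases}Z_1-Z_0-Lf^\top\beta&\text{(identity)},\\ \exp(-f^\top\beta)Z_1-Z_0&\text{(log)}.\end{cases} \tag{B.1}
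$$

By (2.2) and Assumption 2, $\mathbb E(L\mid H)=1$ and

$$
\mathbb E(Z_a\mid H)=\mu_a+\frac{e_a^\star}{e_a}(\mu_a^\star-\mu_a)=\mathbb E(Y^a\mid H)+\frac{(e_a-e_a^\star)(\mu_a-\mu_a^\star)}{e_a}. \tag{B.2}
$$

At $\beta^\star$, expression (B.1) is linear in $(Z_1,Z_0,L)$, with bounded coefficients that depend only on $(S,I)$. If $(Z_1,Z_0,L)$ is replaced by $(Y^1,Y^0,1)$, its mean is zero by (2.1). Only the last term of (B.2) is left, and its contribution is at most a constant times

$$
\sum_{a=0}^1\mathbb E\{I\,|e_a-e_a^\star|\,|\mu_a-\mu_a^\star|\}\le c^{-1}\|e-e^\star\|\,\|\mu-\mu^\star\|,
$$

by positivity and the Cauchy–Schwarz inequality. ∎

YQ write Assumption 6(3) with the complete-data estimating function, which is the case $R=e=1$. By (B.1), (B.2) and Assumption 5, that function also has mean $M(\beta)$ for every $\beta$, so the two conditions agree.

#### B.2 A Law of Large Numbers for Fitted Values

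**Lemma 2.** *Let $K\subset\mathbb R^m$ be compact. Let $h(o,z)$ be measurable in $o$ and continuous in $z\in K$, with $\mathbb E\sup_z|h(O,z)|<\infty$. Let $z'$ be a fixed measurable $K$-valued function, and let $\hat z_1,\dots,\hat z_n$ be any random points of $K$ with $n^{-1}\sum_i|\hat z_i-z'(O_i)|\to_p0$. Then*

$$
\frac1n\sum_{i=1}^nh(O_i,\hat z_i)\to_p\mathbb E\,h\{O,z'(O)\}.
$$

*Proof.* Put

$$
r_k(o)=\sup_{z\in K}\big[\,|h(o,z)-h\{o,z'(o)\}|-k|z-z'(o)|\,\big].
$$

This is measurable, since the supremum may be taken over a countable dense set. It satisfies $0\le r_k\le2\sup_z|h|$, and continuity gives $r_k\to0$ pointwise as $k\to\infty$. Thus $\mathbb Er_k\to0$. For each fixed $k$,

$$
\frac1n\sum_i|h(O_i,\hat z_i)-h\{O_i,z'(O_i)\}|\le\mathbb P_nr_k+\frac kn\sum_i|\hat z_i-z'(O_i)|=\mathbb Er_k+o_p(1).
$$

The left side is therefore $o_p(1)$, and the ordinary law of large numbers finishes the proof. ∎

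#### B.3 The Main Argument

We use two standard facts.

- **(D1)** If $\mathcal F_1,\dots,\mathcal F_k$ are uniformly bounded Donsker classes and $\varphi$ is Lipschitz on a box containing their values, then $\{\varphi(h_1,\dots,h_k):h_j\in\mathcal F_j\}$ is Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.6).
- **(D2)** If $\hat h$ takes values in a Donsker class and $\|\hat h-h\|\to_p0$ for a fixed $h\in L_2$, then $(\mathbb P_n-\mathbb E)(\hat h-h)=o_p(n^{-1/2})$ (van der Vaart, 1998, Lemma 19.24).

The function $\tilde U$ depends on $\delta$ only through the vector

$$
v(\delta)=\big(e_t(H_t,A_t),\ I_t\mu_{0t},\ I_t\mu_{1t},\ \tilde p_t(S_t)\big)_{t\in[T]},
$$

which lies in a fixed compact box on which $e_t\ge\epsilon$. Write $\hat v=v(\hat\delta)$ and $v'=v(\delta')$. Positivity gives $\|I_th(H_t,a)\|\le c^{-1/2}\|h(H_t,A_t)\|$ for any $h$, so $\|\hat v-v'\|\to_p0$ by Assumption 3.

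**Step 1: The equation at $\beta^\star$.** Let $F(\delta)$ be a Lipschitz function of $v(\delta)$ and of finitely many fixed bounded functions of $O$. By (D1) and (D2),

$$
(\mathbb P_n-\mathbb E)\{F(\tilde\delta)-F(\delta')\}=o_p(n^{-1/2})\quad\text{for }\tilde\delta=\hat\delta\text{ and for }\tilde\delta=(e',\mu',\hat{\tilde p}). \tag{B.3}
$$

Taking $F(\delta)=|v(\delta)-v'|$ gives

$$
\mathbb P_n|\hat v-v'|\to_p0. \tag{B.4}
$$

We may also take $F(\delta)=\tilde U(\beta^\star,\delta)$, which by (B.1) is a polynomial in the entries of $v(\delta)$ and the $1/e_t$, with fixed bounded coefficients.

Choose $\tilde\delta=(e',\mu',\hat{\tilde p})$ for Theorem 1 and $\tilde\delta=\hat\delta$ for Theorem 2. Lemma 1 and Assumption 5 give $M(\beta^\star)=0$. They also give $\mathbb E\tilde U(\beta^\star,\tilde\delta)=0$ in the first case. In the second case this mean is $o_p(n^{-1/2})$, by Lemma 1 and (4.1). In both cases, (B.3) becomes

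$$
\mathbb P_n\tilde U(\beta^\star,\tilde\delta)=\mathbb P_n\tilde U(\beta^\star,\delta')+o_p(n^{-1/2}). \tag{B.5}
$$

**Step 2: Consistency.** By (B.4) and Lemma 2, $\mathbb P_n\tilde U(\beta,\hat\delta)\to_pM(\beta)$ for each $\beta$. By (B.1), these functions and $M$ have a common nonrandom Lipschitz constant on $\Theta$. Covering $\Theta$ by finitely many small balls shows that the convergence is uniform, so $M(\hat\beta)\to_p0$. Since $M$ is continuous on the compact set $\Theta$ and vanishes only at $\beta^\star$, we get $\hat\beta\to_p\beta^\star$.

**Step 3: Normality and variance estimation.** For Theorem 1, take $\theta,\theta',\Phi$ as in its statement and put $\eta=(\tilde p_t(S_t))_{t\in[T]}$. For Theorem 2, take $\theta=\beta$, $\theta'=\beta^\star$, $\Phi=\tilde U$ and $\eta=v(\delta)$. In both cases $\hat\theta\to_p\theta'$ and $\mathbb P_n|\hat\eta-\eta'|\to_p0$. We may therefore work on the event that $\hat\theta$ lies in a small fixed closed ball around $\theta'$. Define

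$$
D(\theta,\eta)=\int_0^1\partial_\theta\Phi\{\theta'+s(\theta-\theta'),\eta\}\,ds.
$$

The fundamental theorem of calculus and (B.5) give

$$
0=\mathbb P_n\Phi(\hat\theta,\hat\eta)=\mathbb P_n\Phi(\theta',\eta')+o_p(n^{-1/2})+\{\mathbb P_nD(\hat\theta,\hat\eta)\}(\hat\theta-\theta'). \tag{B.6}
$$

For Theorem 1 we have used that $U_\gamma$ does not involve $\eta$.

Each of $\Phi$, $D$, $\partial_\theta\Phi$ and $\Phi^{\otimes2}$ is continuous in the finite-dimensional argument $(\theta,\eta)$. Each is bounded under Theorem 2. Under Theorem 1, each is dominated by an integrable function, by Assumption 7 and the chain rule. Lemma 2 with $\hat z_i=(\hat\theta,\hat\eta(O_i))$ therefore shows that, at $(\hat\theta,\hat\eta)$,

$$
\mathbb P_n\Phi\to_p\mathbb E\Phi(\theta',\eta'),\qquad\mathbb P_nD\to_pB,\qquad\mathbb P_n\partial_\theta\Phi\to_pB,\qquad\mathbb P_n\Phi^{\otimes2}\to_p\Sigma, \tag{B.7}
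$$

where $B=\mathbb E\,\partial_\theta\Phi(\theta',\eta')$ and $\Sigma=\mathbb E\{\Phi(\theta',\eta')^{\otimes2}\}$.

The first limit shows that $\mathbb E\Phi(\theta',\eta')=0$. Under Theorem 2, $B$ is invertible by Assumption 6. Under Theorem 1, it is block triangular, and its diagonal blocks are invertible by Assumptions 6 and 7. Solving (B.6) and applying the central limit theorem gives

$$
\sqrt n(\hat\theta-\theta')=-\{B+o_p(1)\}^{-1}\{\sqrt n\,\mathbb P_n\Phi(\theta',\eta')+o_p(1)\}\to_dN(0,B^{-1}\Sigma B^{-\top}).
$$

The last two limits in (B.7) show that the sandwich estimator is consistent. Taking the first $d$ coordinates proves both theorems. ∎

### C Counterexamples

These examples justify Remarks 3.1 and 4.1. Throughout, $T=1$, the link is the identity, $\Theta=[-1,1]$, and participants are always available. The treatments and $R$ are independent fair coins. Unless stated otherwise there are no covariates, $f=1$, and $\tilde p=1/2$, so that $\hat\beta=\mathbb P_n(Z_1-Z_0)/\mathbb P_nL$. A nonrandom fit can be viewed as parametric, with an estimating function of the form $\gamma-\gamma'$.

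**Example 1 (Assumption 2 without $L_t$).** Let $\Delta=2$ and let $\pi$ never treat, so $L=2(1-A_2)$. Consider two populations:

$$
\text{(a) }\ Y(a_1,a_2)=a_1a_2,\qquad\text{(b) }\ Y(a_1,a_2)=a_1\,1(a_2=R).
$$

In both, $Y\perp R\mid A_1$ and $\mathbb E(Y\mid A_1)=A_1/2$. With $\hat e=1/2$ and $\hat\mu=A_1/2$, the hypotheses printed in YQ hold in both. The observed data also have the same law, because $RY=RA_1A_2$. Yet $\beta^\star=0$ in (a) and $\beta^\star=1/2$ in (b), so no estimator is consistent in both.

**Example 2 (The regression without $L_t$).** Population (a) satisfies our Assumption 2. Take $\hat e=1/4$ and keep $\hat\mu=A_1/2$, which is exactly correct under the definition in YQ. The weighted regression is $\mu^\star=0$, so (B.2) gives $\mathbb EZ_1=-1/2$ and $\mathbb EZ_0=0$. Thus $\hat\beta\to_p-1/2\ne\beta^\star$.

**Example 3 (An irregular parametric fit).** Let $\Delta=1$ and let $Y$ be an independent random sign, so $\beta^\star=0$. Take $\hat e=1/4$, $\mu(A;\gamma)=A\gamma$ with $|\gamma|\le1$, and $U_\mu=AR(Y-\gamma^3)$. Assumptions 1–6 hold with $\mu'=\mu^\star=0$. Here $n^{1/6}\hat\gamma$ converges in law to the cube root of a nondegenerate normal variable, and

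$$
\hat\beta=\hat\gamma\{1-8\,\mathbb P_n(AR)\}+O_p(n^{-1/2})=-\hat\gamma+O_p(n^{-1/2}).
$$

Hence $\sqrt n\hat\beta$ is not tight.

**Example 4 (Bounded data with unbounded $\mu$ or $f$).** Let $\Delta=1$, $\hat e=1/2$ and $H=S=1/N$, where $N$ is independent of $(A,R)$ and $\Pr(N=k)\propto k^{-3}$ for $k\ge1$. Take either of the following:

- $Y=0$, $f=1$ and $\hat\mu=A\sqrt N$;
- $Y$ an independent random sign, $f=\sqrt N$ and $\hat\mu=0$.

In both cases $\beta^\star=0$ and $\tilde U(0,\delta)=\tilde p(1-\tilde p)\sqrt N\,\xi$, where $\xi$ is bounded, centered, nondegenerate and independent of $N$.

Put $G_k=\sqrt n\,\mathbb P_n\{1(N=k)\sqrt k\,\xi\}$. Let $\hat{\tilde p}(1/k)=1/2$ if $k\ge\log n$ and $G_k>0$, and let it be $1/4$ otherwise. Then $\hat{\tilde p}\to1/4$ in $L_2$. The $[0,1]$-valued functions of $N$ form a Donsker class, because the expected supremum of the empirical process restricted to $\{N>m\}$ is at most $\sum_{k>m}\Pr(N=k)^{1/2}\to0$. All hypotheses of Theorem 2 hold except boundedness of $\mu$ or $f$. However,

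$$
\sqrt n\,\mathbb P_n\tilde U(0,\hat\delta)=O_p(1)+\frac1{16}\sum_{k\ge\log n}G_k^+.
$$

For $k\le n^{1/3}$ we have $\mathbb EG_k^2\asymp k^{-2}$ and $\mathbb EG_k^4=O(k^{-4})$, with expectations now taken over the sample. Hölder's inequality gives $\mathbb EG_k^+=\tfrac12\mathbb E|G_k|\gtrsim1/k$, so the mean of the sum diverges. Its variance stays bounded by the Efron–Stein inequality, since $\mathbb EN<\infty$. The slope of the estimating equation converges to a finite negative constant, so $\sqrt n\hat\beta\to_p\infty$.
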